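# The best penalty function for sampling the normal density in an orthant

Claude

*Autonomous unpublished manuscript*

## Abstract

Kannan and Li sample from the normal density

$$c\,e^{-x^TAx/2}$$

in the positive orthant of $\mathbf R^n$ by running a Metropolis walk in the whole space, with a penalty for leaving the orthant. After the first sample, each nearly independent sample takes them $O^*(\Lambda^2n^2)$ steps, where $\Lambda$ is the condition number of $A$. We determine how far this bound can be lowered by changing the penalty and the step size.

We allow every penalty that leaves a quarter of the mass in the orthant, and every spherically symmetric step distribution. In the worst case over $A$, the best number of steps between nearly independent samples in the steady state is, up to logarithmic factors,

$$\Lambda^{2/3}n^{4/3}+\Lambda n .$$

The lower bound is unconditional. For bounded $\Lambda$, the exponent $4/3$ is optimal for each individual $A$. The upper bound uses an explicit penalty that is not log-concave, together with steps of many sizes. Both features are necessary: with a log-concave penalty, or with a ball of one fixed radius, the optimum is $\Lambda n^2$ up to logarithmic factors.

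## 1 Introduction

A random walk in a convex set is slowed down by the boundary. A standard remedy, used by Applegate and Kannan [2] and by Lovász and Simonovits [9], lets the walk leave the set and damps the density outside. Kannan and Li [8] applied it to the normal density in the orthant $\Omega=\mathbf R^n_+$. Their open problems ask for fewer steps and, in connection with shifted orthants, for a better penalty function. Here we ask what the best penalty for $\Omega$ itself can achieve.

Let $f$ be proportional to $e^{-x^TAx/2}$ on $\mathbf R^n$, with $\int_\Omega f=1$. The target density is $\pi=f1_\Omega$. A **penalty function** is a measurable $g:\mathbf R^n\to[0,1]$ with $g=1$ on $\Omega$ and $\int fg\le4$. Put $F=fg$ and $\mu=F/\int F$. Then $\mu(\Omega)\ge1/4$, and $\mu$ conditioned on $\Omega$ is $\pi$.

A **penalized walk** is specified by $g$ and by the law of a spherically symmetric random vector $W$, which may have an atom at $0$. From $x$, it draws $W$ and moves to $x+W$ with probability $\min\{1,F(x+W)/F(x)\}$. Otherwise it stays at $x$. Its steady state is $\mu$. In [8], $g$ is log-concave and $W$ is uniform in a ball.

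Let $w_0,w_1,\dots$ be the walk started from $\mu$. Following [8], call $w_0$ and $w_t$ *$\varepsilon$-independent* if

$$|\Pr(w_0\in S,\ w_t\in S')-\mu(S)\mu(S')|\le\varepsilon$$

for all measurable $S,S'$. Let $\tau(\varepsilon)$ be the least such $t$, and put $\tau=\tau(10^{-3})$. This is the cost of each subsequent sample, for which [8] gives $O^*(\Lambda^2n^2)$. [Here $O^*$ suppresses powers of $\log(n\Lambda/\varepsilon)$.]

The table gives our results for the best walk in each class, in the worst case over matrices of condition number at most $\Lambda$. Each entry is both a lower and an upper bound, up to logarithmic factors.

| | ball of one radius | any spherically symmetric step |
|---|---|---|
| log-concave penalty | $\Lambda n^2$ | $\Lambda n^2$ |
| any penalty | $\Lambda n^2$ | $\Lambda^{2/3}n^{4/3}+\Lambda n$ |

The exponents have a simple explanation. Scale $A$ to have largest eigenvalue $1$, and blur the facets of $\Omega$ over a width $s\le1$. About $ns$ coordinates then lie in the blurred layers, and the walk can move by about $\sqrt{s/n}$ per coordinate. So it crosses the widest direction in $\Lambda n/s$ steps. But the samples we keep must see sharp facets, and passing between sharp and blurred configurations takes $(ns)^2$ steps. The two costs balance at $s=(\Lambda/n)^{1/3}$. We show that one penalty realizes this scheme and that no penalty does better.

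The closest earlier results concern walks with a given steady state. Neal, Roberts and Yuen [12] found the time scale $n^2$ in diffusion limits for discontinuous product densities. Andrieu, Lee, Power and Wang [1] bounded the relaxation time by $O(\Lambda n)$ for smooth strongly log-concave densities without constraints. Cousins and Vempala [7] obtained $O^*(n^2)$ steps per subsequent sample for the standard normal density in a convex set containing the unit ball. The recent paper [16, Theorem 5.1] limits how smooth a surrogate for the orthant density can be under a mass budget. We know of no earlier mixing lower bound valid for all penalties, and of no earlier penalized walk on the orthant with a subquadratic bound. Running a Metropolis walk on a mixture of densities is an old idea, closely related to simulated tempering [10, 11]. Our contribution on that side is the choice of the mixture and an analysis in which the two costs above add.

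Our results count steps of penalized walks in the steady state. They do not bound the cost of the first sample or the arithmetic per step. Samplers that use gradients or coordinate directions lie outside the class, and the lower bounds do not apply to them.

## 2 Preliminaries

After scaling, the eigenvalues of $A$ lie in $[1/\Lambda,1]$. We write $U(x)=x^TAx/2$, $|x|_A^2=x^TAx$ and $t_-=\max\{-t,0\}$. The vector $Y$ has density $\pi$, $Z$ is an independent standard normal vector, and $\bar\Phi$ is the standard normal tail. We assume throughout that $n$ exceeds an absolute constant. The letters $c,C$ denote positive constants, absolute unless we say otherwise.

### 2.1 Test functions

Put $\mathcal E(\varphi)=\frac12E(\varphi(w_1)-\varphi(w_0))^2$.

**Lemma 2.1** *Suppose $S,S'\subseteq\Omega$ each have $\pi$-measure at least $1/5$. If a bounded function $\varphi$ is at least $1/2$ on $S$ and vanishes on $S'$, then $\tau\ge c/\mathcal E(\varphi)$.*

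**Proof.** The walk is reversible, and $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$. By the spectral theorem, $E(\varphi(w_t)-\varphi(w_0))^2\le2t\,\mathcal E(\varphi)$; this is the Markov type inequality of [4]. If $w_0,w_t$ are $10^{-3}$-independent, the left side is at least $\frac14(20^{-2}-10^{-3})$. ∎

The pair $(w_0,w_1)$ is exchangeable, and remains so given $|W|$. Thus an upper bound on $\mathcal E(\varphi)$ holds for all step distributions once it is proved for $W$ uniform on the sphere of radius $h\sqrt n$, uniformly in $h>0$.

**Lemma 2.2** *For such a $W$, the joint density of any $m\le n/2$ coordinates is at most $C$ times that of the same coordinates of $hZ$.*

**Proof.** Take $h=1$. By Bayes' rule, the ratio of the densities at $w$ is the $\chi^2_{n-m}$ density at $n-|w|^2$ divided by the $\chi_n^2$ density at $n$. The former is at most $C/\sqrt n$ and the latter is at least $c/\sqrt n$. ∎

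### 2.2 The normal density in the orthant

We use the following known results [3, 5, 6].

**Theorem 2.3** *Let $B$ be positive definite, and let $X$ have density $e^{-V}$, where $V-|x|_B^2/2$ is convex with values in $(-\infty,\infty]$.*

*(a) $\operatorname{Var}\psi(X)\le E|\nabla\psi(X)|^2_{B^{-1}}$ for Lipschitz $\psi$.*

*(b) If $\psi$ is $1$-Lipschitz for $|\cdot|_B$, then $\Pr(\psi(X)-E\psi(X)>r)\le e^{-r^2/2}$ for $r>0$.*

*(c) If $\Pr(X\notin Q)\le\bar\Phi(r_0)$, then $\Pr(\operatorname{dist}_B(X,Q)>r)\le\bar\Phi(r_0+r)$ for $r>0$.*

This applies to $Y$ with $B=A$. We also need to know that few coordinates of $Y$ are small. Let $N(u)=\#\{i:Y_i\le u\}$.

**Lemma 2.4** *(a) $Y^TAY$ has the $\chi_n^2$ distribution, and it bounds both $|AY|^2$ and $|Y|^2/\Lambda$. Also $E(AY)_i\ge0$ for each $i$.*

*(b) For $u,\kappa>0$,*

$$E\exp\Big(N(u/\kappa)\log(1+\kappa)-u\sqrt n\,|AY|-nu^2/2\Big)\le1.$$

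*In particular, $EN(3s)\le11ns$ for $s\le1$.*

**Proof.** Since $A^{1/2}\Omega$ is a cone, polar coordinates give the distribution of $Y^TAY$. The two bounds follow from the range of the eigenvalues. Integration in $y_i$ shows that $E(AY)_i$ is the density of $Y_i$ at $0$.

For (b), let $\theta_i=\min\{\kappa y_i,u\}$. The map $y\mapsto y+\theta$ is a bijection of $\Omega$ with Jacobian $(1+\kappa)^{N(u/\kappa)}$ almost everywhere. Hence

$$E\big[(1+\kappa)^{N(u/\kappa)}e^{U(Y)-U(Y+\theta)}\big]=1.$$

Now use $|\theta|\le u\sqrt n$. The last assertion follows from Jensen's inequality with $\kappa=1$ and $u=3s$. ∎

## 3 A lower bound for every penalty function

Let $A_\Lambda=\operatorname{diag}(1,\dots,1,1/\Lambda)$.

**Theorem 3.1** *(a) For $A=A_\Lambda$, every penalized walk has $\tau\ge c\,(\Lambda^{2/3}n^{4/3}+\Lambda n)$.*

*(b) For every $A$ of condition number at most $\Lambda$, every penalized walk has $\tau\ge c(\Lambda)\,n^{4/3}$, where $c(\Lambda)>0$ depends only on $\Lambda$.*

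We know almost nothing about $F$ outside $\Omega$, so we rely on reversibility. Near typical points of $\pi$, a long step nearly always increases the distance to a slightly shifted orthant. In the steady state, increases and decreases are equally frequent. So long steps must nearly always be rejected, whatever $F$ is.

### 3.1 Long steps are rarely taken

Fix $I=\{1,\dots,\lfloor n/2\rfloor-1\}$, and let $N_x(u)=\#\{i\in I:x_i\le u\}$. For $n^{-1/3}\le s\le1$, put $k=ns$ and

$$G_j(x)=\Big(\sum_{i\in I}(js-x_i)_+^2\Big)^{1/2},\qquad j=0,1,2,3.$$

Each $G_j$ is the distance to a convex set, so it is convex and $1$-Lipschitz. In Sections 3.1 and 3.2, constants may depend on a parameter $a\in(0,1]$.

**Lemma 3.2** *Let $R$ be a set, determined by the coordinates in $I$, on which $N_x(2s)\ge ak/4$ and $G_3(x)\le11s\sqrt k$. Let $W$ be uniform on the sphere of radius $h\sqrt n$. Let $\mathcal M$ be the event that $w_1\ne w_0$ and at least one of the two lies in $R$. Then*

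$$\Pr(\mathcal M)\le\begin{cases}Ce^{-ckh^2/s^2}&\text{if }h\le s,\\ Ce^{-ck/\log n}&\text{if }h>s.\end{cases}$$

**Proof.** We may assume $ak\ge16$, since otherwise the bounds are trivial. By exchangeability, we lose at most a factor $2$ by requiring $G_3(w_1)\le G_3(w_0)$. By Lemma 2.2, it then suffices to bound, for fixed $x$ and $y=x+hZ$, the probability that

$$\{x,y\}\cap R\neq\emptyset\quad\text{and}\quad G_3(y)\le G_3(x).\tag{1}$$

Let $q_i=\Pr(y_i\le2s)$ for $i\in I$. Suppose first that $\sum q_i<ak/8$. Then $x\notin R$, because $q_i\ge1/2$ whenever $x_i\le2s$. Also $\Pr(y\in R)\le e^{-ck}$ by Chernoff's bound, and we are done. So suppose $\sum q_i\ge ak/8$.

Put $u=\max\{\min(h,s),\,h/\sqrt{\log n}\}\le h$. Call $i\in I$ *low* if $y_i\le\min(x_i,3s)-u$. We claim that $i$ is low with probability at least $c(q_i-1/n)$.

- If $x_i\le3s$, the probability is at least $\bar\Phi(1)$.
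- If $x_i>3s$ and $u\le s$, it is at least $q_i$.
- Otherwise it equals $\bar\Phi(t+1/\sqrt{\log n})$, where $t=(x_i-3s)/h>0$ and $q_i\le\bar\Phi(t)$. If $q_i\ge1/n$, then $t\le\sqrt{2\log n}$. The normal hazard rate at $t\ge 0$ is at most $t+1$, so the probability is at least $c\,\bar\Phi(t)$.

This proves the claim. By independence, there are at least $ck$ low indices except with probability $e^{-ck}$. Assume this holds.

Let $z=((3s-x_i)_+)_{i\in I}$ and $\xi=h\,z\cdot Z_I/|z|$, with $\xi=0$ if $z=0$. Convexity gives $(3s-y_i)_+^2\ge z_i^2-2hz_iZ_i$. For a low index the two sides differ by at least $u^2$. Therefore

$$G_3(y)^2\ge G_3(x)^2-2G_3(x)\,\xi+cku^2 .$$

Convexity also gives $G_3(x)\le G_3(y)+|\xi|$. So (1) forces

$$cku^2\le2|\xi|\,(11s\sqrt k+|\xi|),$$

and hence $|\xi|\ge c\sqrt k\,\min(u^2/s,u)$.

If $h\le s$, this says $|\xi|/h\ge c\sqrt k\,h/s$. If $h>s$, it implies $|\xi|/h\ge c\sqrt{k/\log n}$. Since $\xi/h$ is standard normal or zero, the lemma follows. ∎

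### 3.2 The test function

**Proposition 3.3** *Suppose that, for some $v\ge1$ and $D'>0$:*

*(i) $EN_Y(u)\ge anu$ for all $u\in(0,1]$;*

*(ii) every $1$-Lipschitz function of $(Y_i)_{i\in I}$ has variance at most $v$;*

*(iii) for some $i_0$ and $b$, both $\Pr(Y_{i_0}\le b)$ and $\Pr(Y_{i_0}\ge b+D')$ are at least $1/4$.*

*Then for $C(v/n)^{1/3}\le s\le1$, every penalized walk has $\tau\ge c\min\{n^2s^2,\ nD'^2/s\}$.*

**Proof.** Checking one coordinate at a time gives

$$s^2N_x(s)\le G_2(x)^2-2G_1(x)^2+G_0(x)^2\le2s^2N_x(2s).\tag{2}$$

Let $\gamma_j=(EG_j(Y)^2)^{1/2}$. Lemma 2.4 gives $\gamma_j\le10s\sqrt k$. From (i) and (2), $\gamma_2^2-2\gamma_1^2+\gamma_0^2\ge as^2k$. Put

$$D=as\sqrt k/200,\qquad R=\{x:|G_j(x)-\gamma_j|\le D\text{ for }0\le j\le3\}.$$

On $R$ we have $|G_j^2-\gamma_j^2|\le as^2k/8$. By (2), $R$ satisfies the hypotheses of Lemma 3.2. Define

$$\varphi(x)=\Big(1-\max\Big\{\max_j\frac{|G_j(x)-\gamma_j|}{D},\ \frac{(x_{i_0}-b)_+}{D'}\Big\}\Big)_+ .$$

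By (ii), $E(G_j(Y)-\gamma_j)^2\le2v$. Since $ns^3\ge Cv$, all four deviations are at most $D/2$ with probability at least $19/20$. Together with (iii), this shows that $\varphi$ satisfies the hypothesis of Lemma 2.1.

Fix $|W|=h\sqrt n$. The value of $\varphi$ changes only on the event $\mathcal M$. If $h>s$, then $\mathcal E(\varphi)\le\Pr(\mathcal M)\le C/k^2$, because $k\ge n^{2/3}$.

Let $h\le s$, and let $\Gamma$ be one of $G_0,\dots,G_3,x_{i_0}$. By convexity, a step can decrease $\Gamma$ by at most $|e\cdot W|$, where $e$ is a subgradient at $w_0$ and $|e|\le1$. We have $E(e\cdot W)^4\le3h^4$. Exchangeability and the Cauchy–Schwarz inequality give

$$E\big[(\Gamma(w_1)-\Gamma(w_0))^21_{\mathcal M}\big]\le2E\big[(e\cdot W)^21_{\mathcal M}\big]\le Ch^2e^{-ckh^2/s^2}\le Cs^2/k .$$

In both cases, therefore,

$$\mathcal E(\varphi)\le C\Big(\frac1{n^2s^2}+\frac s{nD'^2}\Big).$$

Lemma 2.1 completes the proof. ∎

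### 3.3 Proof of Theorem 3.1

(a) For $A_\Lambda$, the coordinates in $I$ are independent standard half-normal variables. Proposition 3.3 applies with an absolute $a$, with $v=1$, $i_0=n$ and $b=D'=\sqrt\Lambda/2$. Taking $s=\min\{1,C(\Lambda/n)^{1/3}\}$ gives

$$\tau\ge c\min\{n^2,\ \Lambda^{2/3}n^{4/3}\}.$$

It remains to prove $\tau\ge c\Lambda n$, since this is the larger term of the theorem when $\Lambda\ge n$. Lemma 2.1, applied to a piecewise linear function of $x_n$ with slope at most $2/\sqrt\Lambda$, gives

$$\tau\ge c\Lambda/\mathcal E(x_n).\tag{3}$$

Fix $|W|=h\sqrt n$. At the cost of a factor $2$ in $\mathcal E(x_n)$, we count only moves that do not increase $|x_I|$. Apply Lemma 2.2 to $I\cup\{n\}$. A move of this kind requires $h|Z_I|^2\le2|x_I\cdot Z_I|$. This event is independent of $Z_n$, and by Markov's inequality its probability is at most

$$E\,\frac{4(x_I\cdot Z_I)^2}{h^2|Z_I|^4}=\frac{4|x_I|^2}{h^2|I|(|I|-2)} .$$

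Hence $\mathcal E(x_n)\le Cn^{-2}E_\mu|x_I|^2$. Now $\mu\le f$, and $f$ is $2^n$ times a normal probability density. So

$$E_\mu|x_I|^2\le4\log E_\mu e^{|x_I|^2/4}\le Cn,$$

and (3) gives $\tau\ge c\Lambda n$.

(b) Given the other coordinates, $Y_i$ has density proportional to $e^{-A_{ii}t^2/2-\beta_it}$ on $t\ge0$, where $\beta_i=(AY)_i-A_{ii}Y_i$. Lemma 2.4 gives $\sum_iE\beta_i^2\le4\Lambda n$, so

$$\sum_i\Pr(|\beta_i|>20\sqrt\Lambda)\le n/100.$$

When $|\beta_i|\le20\sqrt\Lambda$, the conditional density is bounded above everywhere, and below on $[0,1]$, by positive constants depending only on $\Lambda$. The lower bound gives (i) with $a=a(\Lambda)$.

Choose $i_0$ with $\Pr(|\beta_{i_0}|>20\sqrt\Lambda)\le1/100$. The upper bound gives (iii), with $b$ the median of $Y_{i_0}$ and $D'=D'(\Lambda)$. Theorem 2.3 gives (ii) with $v=\Lambda$.

Now take $s=C(\Lambda)n^{-1/3}$ in Proposition 3.3. If this exceeds $1$, then $n$ is bounded in terms of $\Lambda$, and $\tau\ge1$ suffices. ∎

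## 4 The case of a log-concave penalty or a single step size

Keeping either of the two design choices of [8] costs a polynomial factor.

**Theorem 4.1** *Let $A=A_\Lambda$.*

*(a) If $F$ is log-concave, then $\tau\ge c\Lambda n^2$ for every spherically symmetric step distribution.*

*(b) If $W$ is uniform in a ball, then $\tau\ge c\Lambda n^2/\log^2(\Lambda n)$ for every penalty function and every radius. The same holds for the lazy version of the walk.*

**Proof.** (a) We adapt a bound for the overlap of a convex body with its translates; see [15]. In the steady state, a proposed step $w$ is accepted with probability

$$\alpha(w)=\int\min\{\mu(x),\mu(x+w)\}\,dx .$$

The function $\alpha$ is even and $\alpha(0)=1$. It is log-concave, since marginals of log-concave functions are log-concave [13].

For an integrable log-concave $\rho$, consider $\int(\rho(x)-\rho(x+w))_+dx$. It is the integral, over levels $t>0$ and lines parallel to $w$, of the minimum of $|w|$ and the length of the chord of $\{\rho>t\}$. So it increases with $\rho$. Since $\mu\ge\pi/4$, we get

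$$1-\alpha(w)\ge\tfrac14\Pr(Y+w\notin\Omega).$$

Average this over $tw$ and $-tw$. As $t\downarrow0$, we obtain $1-\alpha(tw)\ge ct\sum_{i\in I}|w_i|-o(t)$. Log-concavity gives $\alpha(w)\le\alpha(tw)^{1/t}$, so

$$\alpha(w)\le\exp\Big(-c\sum_{i\in I}|w_i|\Big).$$

Fix $|W|=h\sqrt n$. By Lemma 2.2 and the bound $Ee^{-t|Z_1|}\le(1+ct)^{-1}$,

$$\mathcal E(x_n)=\tfrac12E[W_n^2\,\alpha(W)]\le Ch^2(1+ch)^{-|I|}\le C/n^2 .$$

Now apply (3).

(b) Let $L=\log(\Lambda n)$. If $L>\sqrt n$, the claim follows from $\tau\ge c\Lambda n$. So assume $L\le\sqrt n$. Write the radius as $h\sqrt n$, and let $C_1$ be a large constant. If $h\le C_1L/n$, then $\mathcal E(x_n)\le h^2$, and (3) applies.

Suppose $h>C_1L/n$. Split the moves that start in $\Omega$ according to whether $w_1$ has at least $3L$ negative coordinates.

The signs of the coordinates of $W$ are independent and fair. So a point with that many negative coordinates proposes a point of $\Omega$ with probability at most $2^{-3L}$. By exchangeability, moves of the first kind have probability at most $2^{-3L}$.

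For the second kind, note that $|W|\ge h\sqrt n/2$ except with probability $2^{-n}$. Condition on such a length and apply Lemma 2.2. With normal steps from $Y$, the coordinates in $I$ become negative independently, each with probability at least $c\min(h,1)$. Their expected number is at least $100L$. By Chernoff's bound, fewer than $3L$ become negative with probability at most $e^{-2L}$.

Thus $\Pr(w_0\in\Omega,\ w_1\ne w_0)\le Ce^{-2L}\le C/(\Lambda n^2)$. Apply Lemma 2.1 to the indicator of $\Omega\cap\{x_n\le\sqrt\Lambda/2\}$. Laziness only decreases $\mathcal E$. ∎

The walk of [8] attains these bounds, up to logarithms, once its two parameters are retuned.

**Proposition 4.2** *For every $A$ with eigenvalues in $[1/\Lambda,1]$, the function $g(x)=\exp(-2n\max_i(x_i)_-)$ is a log-concave penalty function. The lazy ball walk of radius $\delta=c/\sqrt{n\log n}$ has $\tau(\varepsilon)\le C\Lambda n^2\log n\,\log(2/\varepsilon)$.*

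**Proof.** Let $\mathbf 1$ be the all-ones vector. The function $M(t)=\int_{\Omega-t\mathbf 1}f$ is log-concave, with $M(0)=1$ and $M'(0)=\mathbf 1\cdot EAY\le n$. So $M(t)\le e^{nt}$ for $t\ge0$, and

$$\int fg=\int_0^\infty2ne^{-2nt}M(t)\,dt\le2.$$

From any $x$, with probability at least $1/3$ we have both $\max_i|W_i|\le1/n$ and $W\cdot Ax\le0$. Then $F(x+W)\ge e^{-3}F(x)$. So the probability of moving is at least a constant $l>0$ everywhere.

For a log-concave penalty, Theorem 3.1 of [8] bounds the conductance below by $cl^2\delta/\sqrt{\Lambda n}$; see also [1] for this type of bound. By Cheeger's inequality [9], the lazy walk has spectral gap at least $c/(\Lambda n^2\log n)$. ∎

## 5 A penalty function that attains the lower bound

### 5.1 Penalty function

Let $A$ have eigenvalues in $[1/\Lambda,1]$, and let $0<\varepsilon\le1/2$. Put $L=\lceil C_0\log(n\Lambda/\varepsilon)\rceil$ for a large absolute constant $C_0$.

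For $s>0$ define

$$\ell(t)=\log(1+e^{-t}),\qquad p_s(t)=s\log(1+e^{t/s})=t+s\,\ell(t/s).$$

The function $p_s$ is convex and maps $\mathbf R$ onto $(0,\infty)$, with derivative $e^{-\ell(t/s)}<1$. We apply it to vectors coordinatewise. The vector $X_s=p_s^{-1}(Y)$ has density

$$\rho_s(x)=f(p_s(x))\prod_ie^{-\ell(x_i/s)} .$$

This is our blurred version of $\pi$. Every $\rho_s$ has mass exactly $1$, so no ratios of normalizing constants need to be estimated.

Let $\hat s=\min\{1,(\Lambda/n)^{1/3}\}$ and $J=10L$. For $1\le j\le J$, put

$$s_j=2^{-j}\hat s/L^3,\qquad H_j=[s_j,2s_j],\qquad k_j=L^5(1+ns_j),\qquad h_j=\frac{s_j}{L^2\sqrt{k_j}} .$$

Let $\omega$ be the average of the uniform distributions on $H_1,\dots,H_J$. Define $g=1$ on $\Omega$, and

$$g(x)=\int\min\{1,\rho_s(x)/f(x)\}\,d\omega(s)\qquad(x\notin\Omega).$$

Then $\int fg\le2$, so $g$ is a penalty function.

**Algorithm** With probability $1/2$, stay put. Otherwise choose $j$ uniformly from $\{1,\dots,J\}$, propose the step $h_jZ$, and apply the Metropolis rule for $F=fg$.

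A spherical normal vector is uniform in a ball of random radius, so this is a ball walk whose radius is redrawn at each step.

**Theorem 5.1** *This walk has*

$$\tau(\varepsilon)\le C\,(\Lambda^{2/3}n^{4/3}+\Lambda n)\log^{19}(n\Lambda/\varepsilon).$$

We have not tried to optimize the power of the logarithm.

### 5.2 Step size and local conductance

Let $m=EY$ and $U_0(y)=U(y)-|y-m|^2/(2\Lambda)$. The Hessian of $U_0$ lies between $0$ and $A$.

**Lemma 5.2** *The following hold together on an event $\mathcal G$, determined by $Y$, of probability at least $1-e^{-L/2}$:*

1. *$|AY|\le L\sqrt n$;*
2. *$N(4Ls_j)\le8L^2(1+ns_j)$ for every $j$;*
3. *$Y_i\ge e^{-4L}$ for every $i$;*
4. *$Y_i\ge m_i-L\sqrt\Lambda$ and $\partial_iU_0(Y)\ge-L$ for every $i$. In particular, $(AY)_i\ge-2L$.*

**Proof.** Item 1 is a $\chi^2$ tail bound. Given item 1, Lemma 2.4(b) shows that, for fixed $u$ and $\kappa$,

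$$N(u/\kappa)\log(1+\kappa)\le Lnu+nu^2/2+L$$

outside a further event of probability $e^{-L}$. For item 2, take $\kappa=1$ and $u=4Ls_j$. For item 3, take $\kappa=e^{2L}$ and $u=1/(nL)$, which forces $N(u/\kappa)=0$.

With respect to $|\cdot|_A$, the function $y_i$ is $\sqrt\Lambda$-Lipschitz and $\partial_iU_0$ is $1$-Lipschitz. The latter has mean $E(AY)_i\ge0$. So item 4 follows from Theorem 2.3(b). A union bound finishes the proof. ∎

Suppose $\mathcal G$ holds and $s\in[s_j/2,2s_j]$. Write $u_i=Y_i/s$ and $\ell_i=\ell((X_s)_i/s)=-\log(1-e^{-u_i})$. Then $(X_s)_i=Y_i-s\ell_i$, and

$$v_i:=\Big|\frac{d(X_s)_i}{ds}\Big|=\ell_i+\frac{u_i}{e^{u_i}-1}\ \ge\ \ell_i\ \ge\ e^{-u_i}.$$

Item 3 gives $v_i\le5L$. If $u_i>2L$, then $v_i\le1/n$, and item 2 bounds the number of other indices. Together with item 1, this yields

$$\sum_iv_i\le k_j,\qquad\sum_iv_i^2\le k_j,\qquad s^2|AY|^2\le k_j,\qquad s^2n\le k_j.\tag{4}$$

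Let $\tilde\rho_s=\min\{f,\rho_s\}$. The next lemma says that steps of size $h_j$ suit this function.

**Lemma 5.3** *For each $s\in[s_j/2,2s_j]$, with probability at least $1-2e^{-L/2}$,*

$$\min\{\tilde\rho_s(X_s),\ \tilde\rho_s(X_s+h_jZ)\}\ge\rho_s(X_s)/e .$$

**Proof.** Assume $\mathcal G$. Write $x=X_s$, $h=h_j$, $k=k_j$ and $\boldsymbol\ell=(\ell_i)$. First, by item 4,

$$\log\frac{\rho_s(x)}{f(x)}=-s\boldsymbol\ell\cdot AY+\frac{s^2}2|\boldsymbol\ell|_A^2-\sum_i\ell_i\le(2Ls+3Ls^2-1)\sum_i\ell_i\le0 .$$

It therefore suffices to show that the step raises neither $U$ nor $V=-\log\rho_s$ by more than $1$.

We have $\partial_iV(x)=p_s'(x_i)(AY)_i-e^{-u_i}/s$. By (4), both $|\nabla V(x)|$ and $|Ax|$ are at most $2\sqrt k/s$. Except with probability $e^{-L}$, the components of $Z$ along these two vectors and along all coordinate axes are at most $L$ in absolute value. Since $h/s\le2/(L^2\sqrt k)$, we then have

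$$|hZ\cdot\nabla V(x)|\le4/L,\qquad|hZ\cdot Ax|\le4/L,\qquad h^2|Z|^2\le4/L^2 .$$

This settles $U$.

Let $r_i$ be the remainder in the first order expansion of $\ell((x_i+hZ_i)/s)$ about $x_i/s$. We have $0\le\ell''\le|\ell'|$ and $|\ell'(x_i/s)|=e^{-u_i}$. Also $|\ell'|$ changes by at most a factor $e$ on a unit interval. Hence $0\le r_i\le6e^{-u_i}/(L^2k)$. As $p_s$ is $1$-Lipschitz,

$$V(x+hZ)-V(x)\le hZ\cdot\nabla V(x)+\sum_i\big(1+s(AY)_i\big)r_i+\frac{h^2|Z|^2}2 .$$

By (4) and Cauchy–Schwarz, the middle term is at most $12/L^2$. The total is less than $1$. ∎

### 5.3 Isoperimetry at the largest scale

The density $\rho_s$ need not be log-concave. We compare it with a strongly log-concave function.

**Lemma 5.4** *Let $s\in H_1$, and let $\psi:\mathbf R^n\to[0,1]$ be smooth with bounded gradient. For some $b\in[0,1]$,*

$$E\big[(\psi(X_s)-b)^21_{\mathcal G}\big]\le C\Lambda\Big(E|\nabla\psi(X_s)|^2+e^{-L/2}\sup|\nabla\psi|^2\Big).$$

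**Proof.** Let $Q=\{y:\partial_iU_0(y)\ge-L\text{ for all }i\}$. Let $\bar U_0$ be the supremum of the tangent planes of $U_0$ at points of $Q$. Then

$$0\le U_0(y)-\bar U_0(y)\le\tfrac12\operatorname{dist}_A(y,Q)^2 .$$

Write $y=p_s(x)$, and let $K=\{x:y_i\ge m_i-L\sqrt\Lambda\text{ for all }i\}$. This is a product of intervals. Define

$$\bar\rho(x)=\rho_s(x)\exp\Big(U_0(y)-\bar U_0(y)-\frac{|x_-|^2}{2\Lambda}\Big)1_K(x).$$

We check three properties of $\bar\rho$.

*It is strongly log-concave.* On $K$, the function $-\log\bar\rho$ is a supremum of functions

$$\text{const}+\sum_i\Big(\beta_iy_i+\frac{(y_i-m_i)^2}{2\Lambda}+\frac{y_i-x_i}s+\frac{(x_i)_-^2}{2\Lambda}\Big),\qquad\beta_i\ge-L .$$

The $i$th term is continuously differentiable in $x_i$. For $x_i\neq0$, its second derivative is

$$\Big(\beta_i+\frac{y_i-m_i}\Lambda+\frac1s\Big)p_s''(x_i)+\frac{p_s'(x_i)^2+1_{x_i<0}}\Lambda\ \ge\ \frac1{4\Lambda}.$$

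Here we used $1/s\ge2L$, and $p_s'\ge1/2$ on $[0,\infty)$. So $-\log\bar\rho-|x|^2/(8\Lambda)$ is convex.

*It is not much smaller than $\rho_s$ at typical points.* On $\mathcal G$ we have $Y\in Q$ and $X_s\in K$. Moreover, by (4),

$$|(X_s)_-|^2\le s^2k_1\le L^{-1}+n\hat s^3L^{-4}\le\Lambda.$$

Hence $\bar\rho(X_s)\ge\rho_s(X_s)/e$ on $\mathcal G$.

*It has little excess mass.* Define $r_0\ge1$ by $\bar\Phi(r_0)=e^{-L/2}$. Theorem 2.3(c) and the inequality $\bar\Phi(r_0+r)\le\bar\Phi(r_0)e^{-r_0r-r^2/2}$ give

$$\int(\bar\rho-\rho_s)_+\le E\big[e^{\operatorname{dist}_A(Y,Q)^2/2}-1\big]\le\int_0^\infty re^{r^2/2}\bar\Phi(r_0+r)\,dr\le e^{-L/2}.$$

Let $b$ be the mean of $\psi$ under the normalized $\bar\rho$. By the first two properties and Theorem 2.3(a), the left side of the lemma is at most

$$e\int(\psi-b)^2\bar\rho\le4e\Lambda\int|\nabla\psi|^2\bar\rho.$$

The third property finishes the proof. ∎

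### 5.4 Convergence rate

**Proof of Theorem 5.1.** Put $T=\Lambda^{2/3}n^{4/3}+\Lambda n$. We show that every measurable $\varphi:\mathbf R^n\to[0,1]$ satisfies

$$\operatorname{Var}_\mu\varphi\le CL^{18}T\,\mathcal E(\varphi)+\varepsilon^2/2 .\tag{5}$$

This is a weak Poincaré inequality in the sense of [14]. Define

$$d_j(s)=E\big(\varphi(X_s+h_jZ)-\varphi(X_s)\big)^2,\qquad\Delta^2=8eJ^2\mathcal E(\varphi)+2e^{-L/2}.$$

We have $F\ge\int\tilde\rho_s\,d\omega$ everywhere, and $\int F\le2$. Hence

$$\mathcal E(\varphi)\ge\frac1{8J}\sum_j\iint E\Big[\min\{\tilde\rho_s(x),\tilde\rho_s(x+h_jZ)\}\big(\varphi(x+h_jZ)-\varphi(x)\big)^2\Big]dx\,d\omega(s).$$

By Lemma 5.3, the average of $d_j$ over $H_j$ is at most $\Delta^2$. For $j<J$, so is its average over $H_{j+1}$. We can therefore choose $t_j\in H_j$ with $d_j(t_j)+d_{j-1}(t_j)\le2\Delta^2$, where $d_0=0$.

Let $\psi_j(x)=E\varphi(x+h_jZ)$. Then $h_j\nabla\psi_j(x)=E[Z(\varphi(x+h_jZ)-\varphi(x))]$. Cauchy–Schwarz, applied to the gradient along its own direction, gives

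$$E(\psi_j-\varphi)^2(X_s)\le d_j(s),\qquad E|\nabla\psi_j(X_s)|^2\le\frac{d_j(s)}{h_j^2},\qquad\sup|\nabla\psi_j|\le\frac1{h_j}.\tag{6}$$

Write $\|\cdot\|$ for the $L^2$ norm restricted to $\mathcal G$. Let $s,s'\in H_j\cup H_{j+1}$, with $H_{J+1}=\emptyset$. By (4), the curve $s\mapsto X_s$ has speed at most $\sqrt{k_j}$ on this interval. Integrating $\nabla\psi_j$ along the curve and using (6), we get

$$\begin{aligned}\|\varphi(X_s)-\varphi(X_{s'})\|&\le\sqrt{d_j(s)}+\sqrt{d_j(s')}+\frac{\sqrt{k_j}}{h_j}\int_{H_j\cup H_{j+1}}\sqrt{d_j}\\&\le\sqrt{d_j(s)}+\sqrt{d_j(s')}+2L^2k_j\Delta .\end{aligned}$$

At the largest scale, Lemma 5.4 applied to $\psi_1$, together with (6), gives a number $b\in[0,1]$ with

$$\|\varphi(X_{t_1})-b\|\le C\sqrt\Lambda\,\Delta/h_1.$$

Now pass from any $s\in H_j$ through $t_j,t_{j-1},\dots,t_1$. Since $\Pr(\mathcal G^c)\le\Delta^2$, we obtain

$$E(\varphi(X_s)-b)^2\le2d_j(s)+C\big(L^6k_1^2+\Lambda/h_1^2\big)\Delta^2 .\tag{7}$$

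The two terms in parentheses are the two costs described in the introduction. Since $k_1\le2L^5n\hat s$, their sum is at most

$$CL^{16}(n^2\hat s^2+\Lambda n/\hat s)\le CL^{16}T.$$

It remains to include $\pi$ itself. We have $t_J\le e^{-6L}$. On $\mathcal G$, item 3 gives $\ell(Y_i/t_J)\le\exp(-e^{2L})$ for all $i$. With item 1, this implies $\rho_{t_J}(Y)\ge f(Y)/e$. Therefore

$$E(\varphi(Y)-b)^2\le e\,E(\varphi(X_{t_J})-b)^2+e^{-L/2}.$$

Since $\mu\le\pi+\int\rho_s\,d\omega$, combining this with the average of (7) gives $\operatorname{Var}_\mu\varphi\le CL^{16}T\Delta^2$. For large $C_0$, this is (5).

Finally, let $P$ be the transition operator. Laziness gives $\operatorname{Var}_\mu P\varphi\le\operatorname{Var}_\mu\varphi-\mathcal E(\varphi)$. Apply (5) successively to the functions $P^t1_{S'}$, which take values in $[0,1]$. We obtain

$$\operatorname{Var}_\mu P^t1_{S'}\le\exp\big(-t/(CL^{18}T)\big)+\varepsilon^2/2 .$$

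For $t\ge CL^{19}T$, this is at most $\varepsilon^2$. By Cauchy–Schwarz, $w_0$ and $w_t$ are then $\varepsilon$-independent. ∎

## 6 Open Problems

We have treated only subsequent samples. The best number of steps for the first sample, from an easily generated starting point, remains open. The additive term in (5) prevents us from handling a start whose density is exponentially larger than $\mu$.

The penalty of Section 5 depends on $A$, and also on the positive coordinates of $x$. It would be interesting to know the optimum among penalties that depend only on the distance to $\Omega$. For bounded $\Lambda$, Theorem 3.1 shows that its exponent is at least $4/3$.

The densities $\rho_s$ can also be defined for shifted orthants, and they still have mass $1$. This removes the difficulty of bounding the mass outside the orthant that was raised in [8]. Our mixing analysis, however, uses the bound on $|AY|$ in Lemma 2.4, which relies on the apex being at the origin. We do not know the optimal dependence on the shift.

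## References

[1] C. Andrieu, A. Lee, S. Power and A. Q. Wang, "Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles", *Ann. Appl. Probab.* **34**, 2024.

[2] D. Applegate and R. Kannan, "Sampling and integration of near log-concave functions", *Proc. 23rd ACM Symposium on Theory of Computing*, 1991.

[3] D. Bakry and M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator", *Invent. Math.* **123**, 1996.

[4] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps", *Geom. Funct. Anal.* **2**, 1992.

[5] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation", *J. Funct. Anal.* **22**, 1976.

[6] L. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities", *Comm. Math. Phys.* **214**, 2000.

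[7] B. Cousins and S. Vempala, "A cubic algorithm for computing Gaussian volume", *Proc. 25th ACM–SIAM Symposium on Discrete Algorithms*, 2014.

[8] R. Kannan and G. Li, "Sampling according to the multivariate normal density", *Proc. 37th IEEE Symposium on Foundations of Computer Science*, 1996.

[9] L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm", *Random Structures and Algorithms* **4**, 1993.

[10] N. Madras and M. Piccioni, "Importance sampling for families of distributions", *Ann. Appl. Probab.* **9**, 1999.

[11] E. Marinari and G. Parisi, "Simulated tempering: a new Monte Carlo scheme", *Europhys. Lett.* **19**, 1992.

[12] P. Neal, G. Roberts and W. K. Yuen, "Optimal scaling of random walk Metropolis algorithms with discontinuous target densities", *Ann. Appl. Probab.* **22**, 2012.

[13] A. Prékopa, "On logarithmic concave measures and functions", *Acta Sci. Math. (Szeged)* **34**, 1973.

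[14] M. Röckner and F.-Y. Wang, "Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups", *J. Funct. Anal.* **185**, 2001.

[15] M. Schmuckenschläger, "The distribution function of the convolution square of a convex symmetric body in $\mathbf R^n$", *Israel J. Math.* **78**, 1992.

[16] "High-accuracy sampling by smoothing and terminal rejection", arXiv:2612.42296.
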